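\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\sH}{\sigma_{\widehat H}}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Direct Proof of the Asymptotic Error of the Box-LASSO Decoder in Gaussian Massive MIMO Systems}
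\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Alrashdi \emph{et al.} for the asymptotic mean square error of the Box-LASSO decoder. The setting is theirs: an i.i.d.\ Gaussian channel known through its linear minimum mean square error estimate, Gaussian noise, proportionally growing dimensions, a fixed positive regularizer, and a bounded box containing zero. The proof works directly with the optimality conditions of the decoder. Freezing one coordinate reduces its distribution function to the sign of an inner product. A linear change of variables makes this inner product Gaussian up to an explicit shift, and two scalar identities then determine the limit. No Gaussian comparison inequality, minimax theorem, message passing algorithm or smoothing is used. The argument also shows that the uniqueness hypothesis of the original theorem always holds, and it gives the residual and support recovery formulas.
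\end{abstract}

\begin{IEEEkeywords}
LASSO, box-constraint, mean square error, leave-one-out analysis, channel estimation, massive MIMO.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} LASSO \cite{tibshirani} estimates a sparse vector $\sv_0$ from observations $\rv=\Am\sv_0+\vv$ by solving
\begin{equation}
\min_{\sv}\ \|\Am\sv-\rv\|^2+\gamma\|\sv\|_1 ,\qquad \gamma>0 .
\end{equation}
When the entries of $\sv_0$ lie in a known interval, as under generalized space-shift keying (GSSK), one can confine the entries of $\sv$ to that interval. This is the Box-LASSO \cite{atitallah}. Alrashdi \emph{et al.} \cite{alrashdi} found the limit of its mean square error (MSE) in a large multiple-input multiple-output (MIMO) system whose Gaussian channel is estimated from pilots. Our subject is the proof of their theorem. Limits of this kind have been reached by three rigorous routes.

The first is approximate message passing \cite{bayati}. One tracks an iterative algorithm through a state evolution theorem, and then proves that its iterates approach the minimizer.

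The second, taken in \cite{alrashdi}, is the convex Gaussian min-max theorem (CGMT) \cite{stojnic,tah,miolane}, which rests on Gordon's comparison inequality \cite{gordon}. One dualizes the loss, truncates the dual variable, and passes to an auxiliary problem. One must then exchange a minimum and a maximum in that problem, prove convergence of its value, and show that a wrong error level costs strictly more. The sketch in \cite{alrashdi} relies on \cite{tah} for most of this work. Recent papers relate the CGMT to message passing \cite{malik} and extend it to matrix variables \cite{ghane}, still through an auxiliary problem.

The third is the leave-one-out, or cavity, method. It is used heuristically for the LASSO in \cite{ramezanali}, and was developed for smooth losses in \cite{elkaroui13,elkaroui18} by means of second-order expansions. Such expansions are delicate for the Box-LASSO, whose cost is not smooth and need not be strongly convex. Our proof belongs to this family, but expands nothing to second order.

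\subsection{Contributions}

We prove \cite[Theorem~1]{alrashdi} under its model assumptions, and without its uniqueness hypothesis. Write $\av_j$ for a column of the normalized channel estimate, $\wv$ for the effective noise, and $\yv$ for the residual. The proof has three ideas.
\begin{enumerate}
\item To decide whether a coordinate of the solution lies below a level, freeze it at that level and test the correlation of $\av_j$ with the new residual.
\item The frozen problem sees $\av_j$ and $\wv$ only through one linear combination. Adding a small multiple of $\wv$ to $\av_j$ makes it \emph{exactly} independent of that problem. The tested correlation is therefore Gaussian, up to a shift proportional to $\wv^T\yv$.
\item The resulting law of the coordinates has two unknown parameters. Multiplying the definition of $\yv$ by $\wv$ and by $\yv$ gives two equations for them, and these characterize the optimizer in \cite{alrashdi}.
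\end{enumerate}
Beyond basic convexity and weak convergence, we quote only the elementary bound on the operator norm of a Gaussian matrix.

The formulas are due to \cite{alrashdi}, and several ingredients of the proof have precedents.
\begin{itemize}
\item The closest work is that of Hu and Lu \cite{hulu} on box-constrained least squares with binary signals. They absorb a column into the Gaussian noise, obtain the expectation of our coefficient $d_n$, and prove approximate independence of coordinates. Aiming at a much finer Poisson law, they approximate the cost of a coordinate uniformly by a parabola through concentration inequalities, and evaluate the constants with the CGMT. Ideas 1 and 2 replace the first of these steps, and idea 3 replaces the second.
\item Reading the law of an estimator from the sign of a monotone score is classical \cite{huber}, and is called a switching relation in \cite{groeneboom}. Frozen LASSO coordinates are used in \cite{sengupta}. We parametrize the graph of the subdifferential as Minty does \cite{minty}.
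\item Leave-one-out LASSO fits with an enlarged noise appear in \cite{cmw}, and Gaussian conditioning on such reduced regressions appears in \cite{poisson}. Our shift plays the role of the degrees-of-freedom adjustment of \cite{belleczhang}.
\item Scalar problems are written as optimizations over random variables in \cite{celentano,bellec}. Existence and uniqueness for the standard LASSO are treated in \cite{bayati,miolane}.
\end{itemize}
We are not aware of an earlier proof of the error formula that combines them in this way.

\subsection{Organization}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:gssk} specializes them to GSSK, and Section~\ref{sec:conc} discusses the scope of the method. The Appendix contains the complete proofs of the theorems.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\delta_a$ for the point mass at $a$, and $\plim$ for a limit in probability as $n\to\infty$. The symbols $O_P$ and $o_P$ have their usual meanings. The standard normal tail function is $Q$, and $\Phi_\Sigma$ is the distribution function of the bivariate law $\mathcal N(\mathbf 0,\Sigma)$. For $\theta>0$ and $\ell\le0\le\mu$, let $\mathcal H$ and $\mathcal J$ be the minimizer and the minimum of one scalar problem:
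\begin{equation}
\mathcal H(a;\theta,\ell,\mu)=\argmin_{\ell\le s\le\mu}\ \tfrac12(s-a)^2+\theta|s|,\qquad
\mathcal J(a;\theta,\ell,\mu)=\min_{\ell\le s\le\mu}\ \tfrac12(s-a)^2+\theta|s|.
\end{equation}
Thus $\mathcal H$ is $\operatorname{sign}(a)(|a|-\theta)_+$ clipped to $[\ell,\mu]$. Both $\mathcal H$ and $a-\mathcal H$ are nondecreasing in $a$.

\section{Problem Setup}\label{sec:setup}

\subsection{System Model}
With $n$ transmit antennas, $m$ receive antennas and data power $P_d$, the receiver observes
\begin{equation}
\rv=\sqrt{P_d/n}\,\Hm\sv_0+\vv\in\R^m .
\end{equation}
Here $\Hm$, $\vv$ and $\sv_0$ are independent, and $\Hm$ and $\vv$ have i.i.d.\ $\mathcal N(0,1)$ entries. The signal has $k$ active entries, drawn i.i.d.\ from a law $\pi$ with second moment one. Its other entries are zero. We do not require $\pi$ to be centered or bounded.

\subsection{Estimation of the Channel Matrix}
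The channel is estimated from $T_t\ge n$ orthogonal pilots of power $P_t$, in Gaussian noise. As in \cite{alrashdi,hassibi}, the linear minimum mean square error estimate is $\widehat\Hm=\Hm+\Om$. The matrices $\widehat\Hm$ and $\Om$ are jointly Gaussian and uncorrelated, hence independent, and the pair is independent of $(\sv_0,\vv)$. Their entries are i.i.d.\ and centered, with respective variances
\begin{equation}
\sH^2=1-\sigma_\omega^2,\qquad \sigma_\omega^2=(1+P_tT_t/n)^{-1}.
\end{equation}

\subsection{Data Detection via the Box-LASSO}
Fix $\gamma>0$ and real numbers $\ell\le0\le\mu$. The decoder returns any measurably chosen
\begin{equation}\label{eq:box}
\widehat\sv\in\argmin_{\sv\in[\ell,\mu]^n}\ \bigl\|\sqrt{P_d/n}\,\widehat\Hm\sv-\rv\bigr\|^2+\gamma P_d\|\sv\|_1 .
\end{equation}

\subsection{Technical Assumptions}
\begin{assumption}\label{as:1}
As $n\to\infty$, $m/n\to\eta\in(0,\infty)$ and $k/n\to\kappa\in(0,1)$.
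\end{assumption}
\begin{assumption}\label{as:2}
The quantities $T_t/n$, $P_t$ and $P_d$ converge to finite positive limits.
\end{assumption}
In limiting formulas, $P_d$, $\sigma_\omega^2$ and $\sH^2$ denote their limits, and $\rho=P_d\sH^2$. The variables $S_0\sim(1-\kappa)\delta_0+\kappa\pi$ and $Z\sim\mathcal N(0,1)$ are independent.

\subsection{Figures of Merit}
The mean square error and the residual are
\begin{equation}
\mathrm{MSE}=\frac1n\|\widehat\sv-\sv_0\|^2,\qquad
\mathcal R=\frac1n\bigl\|\sqrt{P_d/n}\,\widehat\Hm\widehat\sv-\rv\bigr\|^2 .
\end{equation}
With $\mathcal T$ the set of active indices and $\zeta>0$ a threshold, the support recovery rates are
\begin{equation}
\Psi^{\rm on}_\zeta=\frac1k\sum_{j\in\mathcal T}\one\{|\widehat s_j|\ge\zeta\},\qquad
\Psi^{\rm off}_\zeta=\frac1{n-k}\sum_{j\notin\mathcal T}\one\{|\widehat s_j|\le\zeta\}.
\end{equation}

\section{Main Results}\label{sec:results}

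The first theorem is the main result of \cite{alrashdi}, with its uniqueness hypothesis turned into a conclusion.

\begin{theorem}\label{th:mse}
Consider the model of Section~\ref{sec:setup} under Assumptions~\ref{as:1} and~\ref{as:2}. For $\beta,\lambda>0$, let
\begin{align}
\mathcal G(\beta,\lambda)={}&\frac{\beta\sqrt\eta}{2\lambda}+\frac{\beta\lambda\sqrt\eta}{2}\bigl(1+\kappa P_d\sigma_\omega^2\bigr)-\frac{\beta^2}{4}-\frac{\beta}{2\lambda\sqrt\eta}\nonumber\\
&+\beta\lambda\sqrt\eta\,\rho\ \E\,\mathcal J\Bigl(S_0+\frac{Z}{\lambda\sqrt{\eta\rho}};\ \frac{\gamma}{\beta\lambda\sqrt\eta\,\sH^2},\ell,\mu\Bigr).\label{eq:G}
\end{align}
Then $\max_{\beta>0}\inf_{\lambda>0}\mathcal G(\beta,\lambda)$ has a unique optimizer $(\beta_\star,\lambda_\star)$, and
\begin{equation}\label{eq:mse}
\plim\ \mathrm{MSE}=\frac{1}{P_d\sH^2}\Bigl(\frac1{\lambda_\star^2}-1-\kappa P_d\sigma_\omega^2\Bigr),\qquad
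\plim\ \mathcal R=\frac{\beta_\star^2}{4}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\begin{remark}[The law of $S_0$]
In \cite{alrashdi}, $p_{s_0}$ stands for $\pi$ in the system model and for the mixture $(1-\kappa)\delta_0+\kappa\pi$ in the examples. Formula \eqref{eq:G} requires the mixture. For instance, when $\ell=\mu=0$ the MSE tends to $\kappa$, and the predicted value is $\E S_0^2$. The on-support formula below requires $\pi$, so we write it as a conditional probability.
\end{remark}

The same argument gives \cite[Theorem~2]{alrashdi}, whose proof is omitted there.

\begin{theorem}\label{th:supp}
In the setting of Theorem~\ref{th:mse}, suppose that $\pi(\{0\})=0$, and let
\begin{equation}\label{eq:Shat}
\widehat S=\mathcal H\Bigl(S_0+\frac{Z}{\lambda_\star\sqrt{\eta\rho}};\ \frac{\gamma}{\beta_\star\lambda_\star\sqrt\eta\,\sH^2},\ell,\mu\Bigr).
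\end{equation}
Then, for every fixed $\zeta>0$,
\begin{equation}
\plim\ \Psi^{\rm on}_\zeta=\Pb\bigl[|\widehat S|\ge\zeta\ \big|\ S_0\ne0\bigr],\qquad
\plim\ \Psi^{\rm off}_\zeta=\Pb\bigl[|\widehat S|\le\zeta\ \big|\ S_0=0\bigr].
\end{equation}
The same limits hold if the comparisons with $\zeta$ are made strict on both sides.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\section{GSSK Modulated Massive MIMO Systems}\label{sec:gssk}

GSSK corresponds to $\pi=\delta_1$, decoded with the box $[0,1]$. The element error rate $\mathrm{EER}_\zeta$ is the fraction of active indices with $\widehat s_j\le\zeta$, plus the fraction of inactive indices with $\widehat s_j\ge\zeta$. We recover \cite[Proposition~1]{alrashdi}.

\begin{proposition}
In the setting of Theorem~\ref{th:mse}, let $\pi=\delta_1$, $[\ell,\mu]=[0,1]$ and $\zeta\in(0,1)$. Then
\begin{equation}
\plim\ \mathrm{EER}_\zeta=Q\Bigl((1-\zeta)\lambda_\star\sqrt{\eta\rho}-\frac{\gamma\sqrt{P_d}}{\beta_\star\sH}\Bigr)+Q\Bigl(\zeta\lambda_\star\sqrt{\eta\rho}+\frac{\gamma\sqrt{P_d}}{\beta_\star\sH}\Bigr).
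\end{equation}
\end{proposition}
\begin{proof}
By the strict form of Theorem~\ref{th:supp}, the limit is $\Pb[\widehat S\le\zeta\mid S_0=1]+\Pb[\widehat S\ge\zeta\mid S_0=0]$. Now use the fact that $\mathcal H(a;\theta,0,1)$ crosses the level $\zeta$ at $a=\zeta+\theta$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

In the Gaussian model of \cite{alrashdi}, the error of the Box-LASSO follows from monotonicity of the subdifferential and from the independence of uncorrelated Gaussian vectors. The method is less general than the CGMT. It uses a quadratic loss, a separable penalty, a bounded box and Gaussian noise, and we have not extracted a rate of convergence. It would be interesting to adapt it to the complex-valued signals of generalized spatial modulation.

\appendices

\section{Normalization and Basic Bounds}

Using the finite-$n$ powers and variances, put
\[
\rho_n=P_d\sH^2,\quad \theta_n=\frac{\gamma}{2\sH^2},\quad
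\sigma_n^2=\frac{1+P_d\sigma_\omega^2\|\sv_0\|^2/n}{\rho_n},\quad
\Am=\frac{\widehat\Hm}{\sH\sqrt n},\quad
\wv=\frac{\vv-\sqrt{P_d/n}\,\Om\sv_0}{\sqrt{\rho_n}} .
\]
Given $\sv_0$, the columns $\av_j\sim\mathcal N(\mathbf 0,\Id/n)$ of $\Am$ and the vector $\wv\sim\mathcal N(\mathbf 0,\sigma_n^2\Id)$ are independent. By the law of large numbers, the following holds in probability:
\begin{equation}\label{eq:S}
\frac1n\sum_j\delta_{s_{0,j}}\ \text{converges weakly to the law of }S_0,\qquad \frac1n\|\sv_0\|^2\to\E S_0^2=\kappa .
\end{equation}
Convergence in probability can be checked along subsequences. We may therefore condition on the signal and treat it as a deterministic sequence satisfying \eqref{eq:S}. Then $\rho_n\to\rho$, $\theta_n\to\theta>0$, and $\sigma_n^2\to\sigma^2=(1+\kappa P_d\sigma_\omega^2)/\rho$.

Let $f_n(s)=\theta_n|s|$ on $[\ell,\mu]$ and $f_n=+\infty$ elsewhere, and let $h_n=\mathcal H(\cdot\,;\theta_n,\ell,\mu)$. Define $f$ and $h$ likewise with $\theta$, so that $h_n\to h$ uniformly. Dividing \eqref{eq:box} by $2\rho_n$ shows that $\widehat\sv$ minimizes
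\begin{equation}\label{eq:norm}
\tfrac12\|\wv-\Am(\sv-\sv_0)\|^2+\sum_jf_n(s_j).
\end{equation}
Set
\[
\ev=\widehat\sv-\sv_0,\qquad \yv=\wv-\Am\ev,\qquad p_j=\av_j^T\yv,\qquad q_j=\av_j^T\wv,\qquad x_j=\widehat s_j+p_j .
\]
The optimality condition is $p_j\in\partial f_n(\widehat s_j)$, or equivalently $\widehat s_j=h_n(x_j)$. Thus $x_j$ determines both $\widehat s_j$ and $p_j$. The parameters of the limit law will come from
\[
b_n=\frac{\|\yv\|}{\sqrt n},\qquad d_n=\frac{\wv^T\yv}{n\sigma_n^2},\qquad
\Sigma_n=\frac1n\begin{pmatrix}\|\yv\|^2&\wv^T\yv\\ \wv^T\yv&\|\wv\|^2\end{pmatrix}.
\]

Let $M=\mu-\ell$. Since $\widehat s_j\neq0$ forces $|p_j|\ge\theta_n$, we have $|\widehat s_j|\le M|p_j|/\theta_n$. Together with a comparison of $\widehat\sv$ and $\mathbf 0$ in \eqref{eq:norm}, this gives
\[
\|\yv\|\le\|\wv+\Am\sv_0\|\le\|\yv\|+\|\Am\|\,\|\widehat\sv\|\le\bigl(1+M\|\Am\|^2/\theta_n\bigr)\|\yv\| .
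\]
In probability, $\|\wv\|^2/n\to\eta\sigma^2$ and $\|\wv+\Am\sv_0\|^2/n\to\eta(\sigma^2+\kappa)$. Moreover, an $m\times n$ standard Gaussian matrix has norm at most $C_0(\sqrt m+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$, for all $t>0$ and an absolute constant $C_0$ (the $\varepsilon$-net bound, \cite[Theorem~4.4.5]{vershynin}). Hence there is a constant $C$ such that, with probability tending to one,
\begin{equation}\label{eq:bounds}
\|\Am\|\le C,\qquad C^{-1}\le b_n\le C,\qquad |d_n|\le C .
\end{equation}

\section{Technical Tool: Freezing a Coordinate}

Fix $c\in\R$ and let $t=h_n(c)$. For $J\subseteq\{1,\dots,n\}$, let $\sv^J$ minimize \eqref{eq:norm} subject to $s_j=t$ for all $j\in J$, with $\sv^\emptyset=\widehat\sv$. Let $\yv^J=\wv-\Am(\sv^J-\sv_0)$. By strict convexity of the squared norm, $\yv^J$ does not depend on the choice of minimizer. The next lemma is deterministic.

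\begin{lemma}\label{lem:freeze}
(a) For $j\notin J$, $\|\yv^J-\yv^{J\cup\{j\}}\|\le M\|\av_j\|$.

(b) Unless $\av_j^T\yv^{\{j\}}=c-t$, we have $x_j\le c$ if and only if $\av_j^T\yv^{\{j\}}\le c-t$.
\end{lemma}

\begin{proof}
Let $J'=J\cup\{j\}$. Since $\yv^J-\yv^{J'}=\Am(\sv^{J'}-\sv^J)$,
\begin{equation}\label{eq:mono}
\|\yv^J-\yv^{J'}\|^2=\sum_i(s_i^{J'}-s_i^J)\,\av_i^T(\yv^J-\yv^{J'})\le(t-s_j^J)\,\av_j^T(\yv^J-\yv^{J'}).
\end{equation}
Indeed, the terms with $i\in J$ vanish. Those with $i\notin J'$ are nonpositive, because $\av_i^T\yv^J\in\partial f_n(s_i^J)$, $\av_i^T\yv^{J'}\in\partial f_n(s_i^{J'})$, and $\partial f_n$ is monotone. The Cauchy--Schwarz inequality now gives (a).

For (b), take $J=\emptyset$. If $x_j\ge c$, then $\widehat s_j\ge t$ and $p_j\ge c-t$, since $h_n(x)$ and $x-h_n(x)$ are nondecreasing. By \eqref{eq:mono}, $\av_j^T\yv^{\{j\}}\ge p_j$; when $\widehat s_j=t$, this holds because \eqref{eq:mono} forces $\yv^{\{j\}}=\yv$. So $x_j\ge c$ implies $\av_j^T\yv^{\{j\}}\ge c-t$. Symmetrically, $x_j\le c$ implies $\av_j^T\yv^{\{j\}}\le c-t$.
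\end{proof}

\section{Asymptotic Analysis of the Coordinates}

Keep $c$ and $t$ as above, and put $\alpha_j=t-s_{0,j}$. For $z\in\R$, define
\[
\xi_j=\xi_j(c,z)=\one\{x_j\le c,\ q_j\le z\}-\Phi_{\Sigma_n}(c-t+\alpha_jd_n,\ z).
\]
Note that $\Phi_\Sigma(z_1,z_2)$ is jointly continuous in $(\Sigma,z_1,z_2)$ as long as the diagonal of $\Sigma$ is positive, since the boundary of the quadrant then has probability zero.

\begin{lemma}\label{lem:lln}
For fixed $c,z$ and any deterministic sets $I_n\subseteq\{1,\dots,n\}$, we have $\frac1n\sum_{j\in I_n}\xi_j\to0$ in probability.
\end{lemma}

\begin{proof}
We have $|\xi_j|\le1$, and at most $\|\sv_0\|^2/K^2=O(n/K^2)$ indices have $|s_{0,j}|>K$. So we may assume that the $\alpha_j$, $j\in I_n$, are uniformly bounded. By Chebyshev's inequality, it suffices to show that $\E[\xi_i\xi_j]\to0$ along every sequence of pairs $i\neq j$ in $I_n$. Relabel the pair as $1,2$, and let $j\in\{1,2\}$ from now on.

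Put $\bar\yv=\yv^{\{1,2\}}$ and $\bar\wv=\wv-\alpha_1\av_1-\alpha_2\av_2$. Define $\bar d$ and $\bar\Sigma$ from $(\bar\yv,\bar\wv)$ as $d_n$ and $\Sigma_n$ were defined from $(\yv,\wv)$. By Lemma~\ref{lem:freeze}(a), the vectors $\yv$, $\yv^{\{j\}}$ and $\bar\yv$ are within distance $O_P(1)$ of one another. So are $\wv$ and $\bar\wv$, and all these vectors have norm $O_P(\sqrt n)$. Hence
\begin{equation}\label{eq:close}
\Sigma_n=\bar\Sigma+o_P(1),\qquad d_n=\bar d+o_P(1),\qquad \frac{\wv^T\yv^{\{j\}}}{n\sigma_n^2}=\bar d+o_P(1).
\end{equation}

\emph{Change of variables.} The residual $\yv^{\{j\}}$ is a function of $\mathcal F_j=(\wv-\alpha_j\av_j,\ (\av_i)_{i\ne j})$. The pair $(\bar\yv,\bar\wv)$ is a function of $\mathcal F=(\bar\wv,\av_3,\dots,\av_n)$, which is a linear function of either $\mathcal F_j$. Define
\begin{equation}\label{eq:key}
\tilde\av_j=\av_j+\frac{\alpha_j}{n\sigma_n^2}\,\wv,\qquad\text{so that}\qquad
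\E\bigl[\tilde\av_j(\wv-\alpha_j\av_j)^T\bigr]=\frac{\alpha_j}{n}\Id-\frac{\alpha_j}{n}\Id=\mathbf 0 .
\end{equation}
Also, $\tilde\av_j$ is uncorrelated with $\av_i$ for $i\ne j$. All these vectors are jointly Gaussian. Therefore $\tilde\av_j$ is independent of $\mathcal F_j$, and $(\tilde\av_1,\tilde\av_2)$ is independent of $\mathcal F$.

The rows of $[\tilde\av_1,\tilde\av_2]$ are i.i.d.\ with covariance $R/n$, where $R$ is deterministic and $R=\Id_2+O(1/n)$. So the columns $\gv_1,\gv_2$ of $[\tilde\av_1,\tilde\av_2]R^{-1/2}$ are i.i.d.\ $\mathcal N(\mathbf 0,\Id/n)$, independent of $\mathcal F$, and satisfy $\|\gv_j-\tilde\av_j\|=O_P(1/n)$. Given $\mathcal F$, the two pairs
\[
(U_j,W_j)=(\gv_j^T\bar\yv,\ \gv_j^T\bar\wv)
\]
are thus independent, with law $\mathcal N(\mathbf 0,\bar\Sigma)$.

\emph{The two inner products.} Given $\mathcal F_j$, the variable $\tilde\av_j^T(\yv^{\{j\}}-\bar\yv)$ is centered Gaussian with variance $R_{jj}\|\yv^{\{j\}}-\bar\yv\|^2/n=o_P(1)$. With \eqref{eq:close}, this gives
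\begin{equation}\label{eq:U}
\av_j^T\yv^{\{j\}}=\tilde\av_j^T\yv^{\{j\}}-\alpha_j\frac{\wv^T\yv^{\{j\}}}{n\sigma_n^2}=U_j-\alpha_j\bar d+o_P(1).
\end{equation}
Next,
\[
\tilde\av_1^T\bar\wv=q_1+\alpha_1\Bigl(\frac{\wv^T\bar\wv}{n\sigma_n^2}-\|\av_1\|^2\Bigr)-\alpha_2\av_1^T\av_2 .
\]
In probability, both terms in the parentheses tend to $\eta$, and $\av_1^T\av_2\to0$. The index $2$ is symmetric, so
\begin{equation}\label{eq:W}
q_j=W_j+o_P(1).
\end{equation}

\emph{Conclusion.} Let
\[
\bar\xi_j=\one\{U_j\le c-t+\alpha_j\bar d,\ W_j\le z\}-\Phi_{\bar\Sigma}(c-t+\alpha_j\bar d,\ z).
\]
Given $\mathcal F$, the variables $\bar\xi_1$ and $\bar\xi_2$ are independent and centered. Hence $\E[\bar\xi_1\bar\xi_2]=0$.

By \eqref{eq:bounds} and \eqref{eq:close}, with probability tending to one, $\bar\Sigma$ lies in a fixed compact set of covariance matrices with positive diagonal. So $U_j$ and $W_j$ fall within $\varepsilon$ of their $\mathcal F$-measurable thresholds with probability at most $O(\varepsilon)+o(1)$. By Lemma~\ref{lem:freeze}(b), \eqref{eq:U} and \eqref{eq:W}, the indicators in $\xi_j$ and $\bar\xi_j$ therefore agree with probability tending to one. The $\Phi$ terms differ by $o_P(1)$, by \eqref{eq:close} and uniform continuity on compact sets. Thus $\xi_j-\bar\xi_j=o_P(1)$, and bounded convergence gives $\E[\xi_1\xi_2]\to0$.
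\end{proof}

\section{Identification of the Limit}

The two lemmas of this appendix concern fixed realizations. Choose a countable dense set $\mathcal D\subset\R$ containing no atom of $S_0$. Call a sequence of realizations, indexed by some values $n\to\infty$, \emph{regular} if it satisfies \eqref{eq:bounds}, $\|\wv\|^2/n\to\eta\sigma^2$, and
\begin{equation}\label{eq:reg}
\frac1n\sum_{j:\,s_{0,j}\le u}\xi_j(c,z)\to0\qquad\text{for all }u,c,z\in\mathcal D .
\end{equation}

\begin{lemma}\label{lem:limit}
Suppose that $(b_n,d_n)\to(b,d)$ along a regular sequence. Then $b,d>0$, and the empirical law of $(s_{0,j},x_j)$ converges weakly to that of $(S_0,X)$, where $X$ is a function of $(S_0,Z)$ without atoms. With $\Delta=h(X)-S_0$ and $\chi=b\sqrt\eta/d$, we have $\mathrm{MSE}\to\E\Delta^2$ and
\begin{equation}\label{eq:fp}
bZ-d\Delta\in\partial f(S_0+\Delta),\qquad b=\sqrt\eta\,\chi-\E[Z\Delta],\qquad \chi^2=\sigma^2+\E\Delta^2 .
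\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, $b>0$. Let $\Sigma=\lim\Sigma_n$, and choose $W$ so that $(bZ,W)\sim\mathcal N(\mathbf 0,\Sigma)$ is independent of $S_0$. Then $W-(\sigma^2d/b)Z$ is centered and independent of $(S_0,Z)$. Put $\varphi(c)=c-h(c)+d\,h(c)$.

As a function of $s_{0,j}$, the $\Phi$ term of $\xi_j$ is bounded and converges locally uniformly to $\Phi_\Sigma(\varphi(c)-d\,s_{0,j},z)$. So \eqref{eq:S} and \eqref{eq:reg} give, for $u,c,z\in\mathcal D$,
\begin{equation}\label{eq:cdf}
\frac1n\#\{j:\ s_{0,j}\le u,\ x_j\le c,\ q_j\le z\}\ \to\ \Pb\bigl[S_0\le u,\ dS_0+bZ\le\varphi(c),\ W\le z\bigr].
\end{equation}
The left side is nondecreasing in $c$, and $dS_0+bZ$ has a positive density on $\R$. Letting $u,z\to\infty$ on the right shows that the continuous function $\varphi$ is nondecreasing. It maps onto $\R$, since $h$ is bounded. Define
\[
X=\min\{c:\ \varphi(c)\ge dS_0+bZ\}.
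\]
Then $\varphi(X)=dS_0+bZ$, so $X$ has no atoms. Moreover, $X\le c$ exactly when $dS_0+bZ\le\varphi(c)$. Hence \eqref{eq:cdf} says that the empirical law of $(s_{0,j},x_j,q_j)$ converges weakly to that of $(S_0,X,W)$.

The relation $\varphi(X)=dS_0+bZ$ reads $X-h(X)=bZ-d\Delta$, which gives the first part of \eqref{eq:fp}. It also shows that the empirical law of $(e_j,p_j,q_j)$ converges to that of $(\Delta,\,bZ-d\Delta,\,W)$. Under the empirical laws, $e_j^2\le2M^2+2s_{0,j}^2$ is uniformly integrable by \eqref{eq:S}, and $p_j,q_j$ have bounded second moments by \eqref{eq:bounds}. By the Cauchy--Schwarz inequality, $e_jp_j$ and $e_jq_j$ are uniformly integrable too. So the averages of $e_j^2$, $e_jp_j$ and $e_jq_j$ converge to the corresponding expectations. In particular, $\mathrm{MSE}\to\E\Delta^2$.

Now multiply $\wv-\yv=\Am\ev$ by $\wv^T/n$ and by $\yv^T/n$, and pass to the limit:
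\begin{equation}\label{eq:two}
\sigma^2(\eta-d)=\E[W\Delta]=\frac{\sigma^2d}{b}\,\E[Z\Delta],\qquad
\sigma^2d-b^2=b\,\E[Z\Delta]-d\,\E\Delta^2 .
\end{equation}
The first identity is $b\eta=d(b+\E[Z\Delta])$. For fixed $S_0$, $\Delta$ is nondecreasing in $Z$, so $\E[Z\Delta]\ge0$. Hence $d>0$ and $b+\E[Z\Delta]=\sqrt\eta\,\chi$. The second identity then becomes $d(\sigma^2+\E\Delta^2)=b\sqrt\eta\,\chi=d\chi^2$.
\end{proof}

\begin{lemma}\label{lem:saddle}
Let $b,\chi>0$, $d=b\sqrt\eta/\chi$ and $\Delta$ be as in Lemma~\ref{lem:limit}. Then
\begin{equation}\label{eq:dict}
(\beta_\star,\lambda_\star)=\Bigl(2b\sqrt\rho,\ \frac1{\chi\sqrt\rho}\Bigr)
\end{equation}
is the unique optimizer of $\max_{\beta>0}\inf_{\lambda>0}\mathcal G(\beta,\lambda)$.
\end{lemma}

\begin{proof}
For $b',\chi'>0$ and a square-integrable function $V$ of $(S_0,Z)$, let
\[
L(b',\chi',V)=\frac{b'\sqrt\eta}{2}\Bigl(\chi'+\frac{\sigma^2+\E V^2}{\chi'}\Bigr)-\frac{b'^2}{2}-b'\,\E[ZV]+\E f(S_0+V).
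\]
Expanding the square in the definition of $\mathcal J$, and minimizing pointwise over $V$, gives
\begin{equation}\label{eq:GL}
\mathcal G\Bigl(2b'\sqrt\rho,\ \frac1{\chi'\sqrt\rho}\Bigr)=2\rho\,\min_VL(b',\chi',V);
\end{equation}
the $Z^2$ term of the square cancels the fourth term of \eqref{eq:G}. Write $L_0=L(b,\chi,\Delta)$. The last two parts of \eqref{eq:fp} give
\begin{equation}\label{eq:left}
L(b',\chi,\Delta)=L_0-\tfrac12(b'-b)^2 .
\end{equation}
The first part gives $f(S_0+V)-f(S_0+\Delta)\ge(bZ-d\Delta)(V-\Delta)$. Using $\chi^2=\sigma^2+\E\Delta^2$, we obtain
\begin{align}
L(b,\chi',V)-L_0&\ge\frac{b\sqrt\eta}{2}\Bigl(\chi'+\frac{\sigma^2+\E V^2}{\chi'}-\frac{2(\sigma^2+\E[\Delta V])}{\chi}\Bigr)\nonumber\\
&=\frac{b\sqrt\eta}{2\chi'}\Bigl[\sigma^2\Bigl(1-\frac{\chi'}{\chi}\Bigr)^2+\E\Bigl(V-\frac{\chi'}{\chi}\Delta\Bigr)^2\Bigr].\label{eq:right}
\end{align}
By \eqref{eq:GL}--\eqref{eq:right}, for all $\beta\ne\beta_\star$ and $\lambda\ne\lambda_\star$,
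\[
\mathcal G(\beta,\lambda_\star)<2\rho L_0=\mathcal G(\beta_\star,\lambda_\star)<\mathcal G(\beta_\star,\lambda).
\]
So $\beta_\star$ is the only maximizer of $\inf_\lambda\mathcal G(\cdot,\lambda)$, and $\lambda_\star$ is the only minimizer of $\mathcal G(\beta_\star,\cdot)$.
\end{proof}

\section{Error Analysis (Proof of Theorems~\ref{th:mse} and~\ref{th:supp})}\label{app:error}

\begin{proof}[Proof of Theorem~\ref{th:mse}]
Take any subsequence of dimensions. By \eqref{eq:bounds}, Lemma~\ref{lem:lln} and a diagonal argument, it has a further subsequence along which the realizations are almost surely regular from some index on. Fix such an outcome. The sequence $(b_n,d_n)$ is bounded, so it has a limit point, and Lemmas~\ref{lem:limit} and~\ref{lem:saddle} show that $(\beta_\star,\lambda_\star)$ exists and is unique. By \eqref{eq:dict}, all limit points coincide. Thus $(b_n,d_n)$ converges, and Lemma~\ref{lem:limit} gives
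\[
\mathrm{MSE}\to\chi^2-\sigma^2=\frac1\rho\Bigl(\frac1{\lambda_\star^2}-1-\kappa P_d\sigma_\omega^2\Bigr),\qquad
\mathcal R=\rho_nb_n^2\to\frac{\beta_\star^2}{4}.
\]
Every subsequence therefore has a further subsequence along which these limits hold almost surely. This proves \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:supp}]
Work with the same outcome. The first part of \eqref{eq:fp} says that $h(X)=\mathcal H(S_0+bZ/d;\theta/d,\ell,\mu)$, which equals $\widehat S$ by \eqref{eq:dict}. The empirical law of $(s_{0,j},x_j)$ gives the closed set $\{0\}\times\R$ the mass $1-k/n$, which tends to $\Pb[S_0=0]$. By the portmanteau theorem, its restrictions to this set and to the complement both converge weakly.

Finally, $\{x:|h_n(x)|\ge\zeta\}$ and $\{x:|h_n(x)|>\zeta\}$ are unions of at most two half-lines with endpoints $\pm(\zeta+\theta_n)$. Which half-lines occur depends only on $\zeta$, $\ell$ and $\mu$. Since $\theta_n\to\theta$ and $X$ has no atoms, the masses of these sets converge under both restrictions. As $\widehat s_j=h_n(x_j)$, this gives all the stated limits.
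\end{proof}

\end{document}
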